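# A Logarithmic Law for the Number of Local Minimizers of a Fractional Quadratic Problem with Applications to Regularized Total Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how the choice of the regularization matrix determines the number of local nonglobal minimizers of the Regularized Total Least Squares (RTLS) problem. We first prove that a ratio of two quadratic functions, with a positive denominator, has at most $\max\{1,\lceil\log_2\kappa\rceil\}$ such minimizers over a bounded ellipsoid of any dimension. Here $\kappa$ is the ratio of the extreme values of the denominator on the boundary. For RTLS with any regularization matrix of rank at least two and any radius, we then determine the worst-case number over all data, up to an absolute constant factor, from the singular values and the radius. Minimizers are counted modulo the null space of the matrix. For the first difference operator on $n$ points and radius at least one, the number is $\Theta(\log n)$. We also find the exact threshold at which a second nonglobal minimizer becomes possible. Finally, over bounded ellipsoids, the worst-case number of local nonglobal minimizers whose optimality gaps successively at least double is $\log_2\log_2\kappa+O(1)$.

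## 1 Introduction

The subject of this paper is the set of local minimizers of the problem

$$\min_{x\in\mathcal F}\ f(x)\equiv\frac{f_1(x)}{f_2(x)},\qquad \mathcal F=\{x\in\mathbb R^n:\|Lx\|\le U\}, \tag{1}$$

where $L\ne0$ is a matrix with $n$ columns, $U>0$, and $f_1,f_2$ are quadratic functions, not necessarily convex. We assume throughout that $f_2>0$ on $\mathcal F$. A local minimizer which is not global will be called a *trap*. Traps that differ by a vector in $\mathrm{Null}(L)$ are counted once. By Lemma 3.1 below, this is the same as counting their objective values.

Our motivation is the RTLS problem

$$\min\left\{\frac{\|Ax-b\|^2}{\|x\|^2+1}:\ \|Lx\|\le U\right\}. \tag{2}$$

Beck, Ben-Tal and Teboulle [2] developed a global method for (1) and (2) because the earlier methods were only known to reach stationary points. Their experiments also show that replacing $L=I$ by a differential operator can greatly improve the reconstruction. It is natural to ask how many traps such a choice can create. The user selects $L$ and $U$, but not the data, so we define

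$$\mu(L,U)=\text{the largest number of traps of (2) over all }A\text{ and }b,$$

where $A$ may have any number of rows.

The global solution of (1) is by now well understood. There is an exact semidefinite reformulation [3], and the solver of [11] was shown to converge globally in [7]. Less is known about the other local minimizers. For a constant denominator and a bounded ellipsoid, Martínez [8] proved that there is at most one trap. For a quadratic objective with one indefinite quadratic constraint, under a joint definiteness condition, a dimension-dependent bound [13] was lowered to two by Ai, Zhang and Yuan [1].

These results do not bound the number of traps of (1). By the transformation of Dinkelbach [4], a trap of value $\alpha$ is a trap of $f_1-\alpha f_2$, but each value of $\alpha$ gives a different quadratic problem. The closest work is that of Song, Liu and Xia [12]. They characterize the strict traps of a class of problems containing (2) by second order conditions, and show that unregularized total least squares has none. To our knowledge, neither a dimension-free bound for (1) nor an estimate of $\mu(L,U)$ in terms of the singular values of $L$ has been given.

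To state our results, let $S=\{x:\|Lx\|=U\}$. When $\mathrm{Null}(L)=\{0\}$, put

$$\beta_-=\min_S f_2,\qquad \beta_+=\max_S f_2,\qquad \kappa=\beta_+/\beta_- .$$

Let $\sigma_1\le\dots\le\sigma_n$ be the square roots of the eigenvalues of $L^TL$, and let

$$d_i=1+U^2/\sigma_i^2\qquad(d_i=\infty\text{ if }\sigma_i=0).$$

Thus $d_1\ge\dots\ge d_n$, and for problem (2) we have $\kappa=d_1/d_n\le(\sigma_n/\sigma_1)^2$. If $\operatorname{rank}L\ge2$, define

$$\Phi(L,U)=\min_{1\le k\le n-1}\left\{k+\log_2\frac{d_k}{d_{n-1}}\right\}. \tag{3}$$

This is a logarithmic condition number in which the smallest singular values may be discarded at a cost of one each. We prove the following.

1. If $\mathrm{Null}(L)=\{0\}$, problem (1) has at most $\max\{1,\lceil\log_2\kappa\rceil\}$ traps (Theorem 4.1). The case $\kappa=1$ is the theorem of Martínez.

2. For every $L$ of rank at least two and every $U>0$,
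$$\max\left\{1,\left\lfloor\frac{\Phi(L,U)-11}{17}\right\rfloor\right\}\ \le\ \mu(L,U)\ \le\ \Phi(L,U)+4 \tag{4}$$
(Theorems 4.2 and 5.1).

3. For $L$ of rank at least two, $\mu(L,U)=1$ if and only if $d_1\le2d_n$ (Theorem 5.2). Hence uniqueness of the trap holds for all data and all radii exactly when $\sigma_n\le\sqrt2\,\sigma_1$.

4. Among problems with $\mathrm{Null}(L)=\{0\}$ and $\kappa\le K$, where $K\ge2$, the largest number of traps whose optimality gaps successively at least double lies between $\log_2\log_2K-1$ and $\log_2\log_2K+7$ (Theorems 4.3 and 5.3).

The upper bounds share one mechanism. If the Lagrange multipliers of the traps are plotted against their objective values, the slope of the resulting polygonal line more than doubles at every vertex, while the denominator confines the slopes to a fixed range.

The next section transfers the problem to the boundary $S$. Section 3 establishes the doubling of the slopes, from which the upper bounds are derived in Section 4. Section 5 constructs RTLS problems with many traps, and Section 6 applies the results to the two differential operators used in [2]. Two standard tools are recalled in the appendix.

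## 2 The RTLS Problem on the Boundary

By a *trap on $S$* we mean a local nonglobal minimizer of the restriction of $f$ to $S$. The first two lemmas allow us to pass between $\mathcal F$ and $S$.

**Lemma 2.1** *Every trap of (1) is a trap on $S$.*

**Proof:** Let $x^*$ be a trap of value $\alpha$, and let $x'\in\mathcal F$ satisfy $f(x')<\alpha$. Along the line $x^*+t(x'-x^*)$, the function $f_1-\alpha f_2$ has the form $c_1t+c_2t^2$. It is nonnegative for small $t>0$ and negative at $t=1$, so $c_1\ge0$ and $c_2<-c_1$. It is therefore negative for all $t<0$ and all $t\ge1$.

By local optimality, the points with small $t<0$ are infeasible. This forces $x^*\in S$ and $L(x'-x^*)\ne0$. The ray $t\ge1$ then meets $S$ at a point where $f<\alpha$. $\square$

**Lemma 2.2** *Let $q$ be any quadratic function, and let $x_1,\dots,x_m$ be traps on $S$ of $\varphi(x)=q(x)/(\|x\|^2+1)$. There are $A\in\mathbb R^{(n+1)\times n}$ and $b$ such that $x_1,\dots,x_m$ are traps of (2), and the objective of (2) differs from $\varphi$ on $S$ by a constant. If $\mathrm{Null}(L)=\{0\}$, the minimum of (2) can also be required to be attained on $S$.*

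**Proof:** Let $q_T(x)=q(x)+T(U^2-\|Lx\|^2)$ and $\varphi_T=q_T/(\|x\|^2+1)$, so that $\varphi_T=\varphi$ on $S$. For large $T$ we have $x_j^T\nabla\varphi_T(x_j)<0$ for all $j$. If $x\in\mathcal F$ is close to $x_j$, then $\varphi_T$ decreases along the segment from $x$ to $x'=Ux/\|Lx\|\in S$. Hence $\varphi_T(x)\ge\varphi(x')\ge\varphi(x_j)$, and $x_j$ is a trap on $\mathcal F$.

If $\mathrm{Null}(L)=\{0\}$ and $T$ is large, the function $q_T-(\min_S\varphi)(\|x\|^2+1)$ is concave. Being nonnegative on $S$, it is nonnegative on $\mathcal F$.

Finally, add to $q_T$ a multiple of $\|x\|^2+1$ so large that its $(n+1)\times(n+1)$ coefficient matrix is positive definite. Factor this matrix as $(A,-b)^T(A,-b)$. $\square$

As in [3, 12], we use homogeneous coordinates $y=(x^T,1)^T$. Write $f_1(x)=y^TQy$ with $Q$ symmetric, and let

$$N=\begin{pmatrix}L^TL/U^2&0\\0&-1\end{pmatrix},$$

so that $S$ is given by $y^TNy=0$. We say that $B$ *represents* $f_2$ if $B\succeq0$ and $y^TBy=f_2(x)$ for all $x\in S$.

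**Lemma 2.3**

1. *If $f_2(x)=\|x\|^2+1$, there is a representing matrix $B$ such that, for every $\lambda>0$, the matrix $B-\lambda N$ has exactly $1+\#\{i:d_i>\lambda\}$ positive and $\#\{i:d_i<\lambda\}$ negative eigenvalues.*
2. *If $\mathrm{Null}(L)=\{0\}$ and $f_2$ is any quadratic function positive on $S$, there is a representing matrix $B$ such that $B-\beta_-N\succeq0$ and $B-\beta_+N$ has at most one positive eigenvalue.*

**Proof:** For the first statement take $B=\operatorname{diag}(I+L^TL/U^2,\,0)$. The eigenvalues of $B-\lambda N$ are $\lambda$ and the numbers $1+(1-\lambda)\sigma_i^2/U^2$, which have the signs of $d_i-\lambda$.

For the second, Theorem A.1 gives $\theta$ such that $f_2(x)-\beta_-+\theta y^TNy\ge0$ for all $x\in\mathbb R^n$. Let $P\succeq0$ be the matrix of this function and let $e$ be the last unit vector. Put

$$B=P+\beta_-(N+ee^T).$$

Since $N+ee^T\succeq0$, this matrix represents $f_2$, and $B-\beta_-N=P+\beta_-ee^T\succeq0$. For $x\in S$ and $w=(x^T,0)^T$,

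$$w^TBw=\tfrac12\big(f_2(x)+f_2(-x)\big)-e^TBe\le\beta_+=\beta_+w^TNw .$$

By homogeneity, $B-\beta_+N$ is negative semidefinite on the hyperplane $e^\perp$. $\square$

## 3 The Multipliers of the Traps

In this section $f_2$ only needs to be positive on $S$, and $B$ is any matrix representing it. For points $x_i\in S$ we write

$$\alpha_i=f(x_i),\qquad b_{ij}=y_i^TBy_j,\qquad \nu_{ij}=-y_i^TNy_j=\frac{\|L(x_i-x_j)\|^2}{2U^2}.$$

A trap $x_j$ on $S$ is a local minimizer on $S$ of $y^T(Q-\alpha_jB)y$, with value zero. The gradient of the constraint does not vanish on $S$. Hence there is a multiplier $\theta_j$ such that $H_j=Q-\alpha_jB+\theta_jN$ satisfies

$$H_jy_j=0,\qquad w^TH_jw\ge0\ \text{ whenever }\ w^TNy_j=0. \tag{5}$$

Indeed, the first $n$ components of $H_jy_j$ vanish by the Lagrange condition, and the last one then vanishes because $y_j^TH_jy_j=0$. Every $w$ in (5) is a multiple of $y_j$ plus a vector $(v^T,0)^T$ with $v$ tangent to $S$, so the inequality is the second order necessary condition.

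For two traps we have $y_i^T(H_j-H_i)y_j=0$, that is,

$$(\alpha_j-\alpha_i)\,b_{ij}=-(\theta_j-\theta_i)\,\nu_{ij}. \tag{6}$$

For a constant denominator this identity is classical; see Gander [6].

**Lemma 3.1** *If $x_j$ is a trap on $S$, $x_i\in S$ and $\alpha_i<\alpha_j$, then $\nu_{ij}>0$. Two traps on $S$ have the same value if and only if they differ by a vector in $\mathrm{Null}(L)$. If $\mathrm{Null}(L)=\{0\}$, every trap on $S$ is a strict local minimizer.*

**Proof:** If $\nu_{ij}=0$ and $x_i\ne x_j$, the line through $x_i$ and $x_j$ lies in $S$. On this line the quadratic function $f_1-\alpha_jf_2$ has a local, and hence global, minimum at $x_j$. Thus $\alpha_i\ge\alpha_j$. This proves the first claim and one direction of the second.

Suppose that two traps have $\alpha_i=\alpha_j$ and $\nu_{ij}>0$. By (6), $H_i=H_j$. So $H_j$ annihilates $y_i$, which lies outside the hyperplane in (5). It follows that $H_j\succeq0$, which makes $x_j$ a global minimizer on $S$, a contradiction.

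For the last claim, note that a nonstrict trap would have other traps of the same value nearby. $\square$

From now on, $x_1,\dots,x_m$ denote traps on $S$ with $\alpha_1<\dots<\alpha_m$. For $i\ne j$ define

$$\omega_{ij}=\frac{\theta_j-\theta_i}{\alpha_j-\alpha_i}=-\frac{b_{ij}}{\nu_{ij}},\qquad g_{ij}=\frac{\sqrt{b_{ii}b_{jj}}}{\nu_{ij}},\qquad \omega_j=\omega_{j,j+1}. \tag{7}$$

Since $B\succeq0$, the Cauchy–Schwarz inequality gives $g_{ij}\ge\omega_{ij}$.

**Proposition 3.1**

1. *If $B-\lambda N\succeq0$, then $\omega_{jk}>\lambda$ for all $j<k$. In particular, $\omega_{jk}>0$.*
2. *For $i<j<k$ we have $\omega_{jk}>g_{ij}+\omega_{ij}\ge2\omega_{ij}$.*

**Proof:** Since $x_1$ is not global, there is $x_0\in S$ with $\alpha_0<\alpha_1$. Let $0\le i<j<k$ and

$$w=\nu_{jk}y_i-\nu_{ik}y_j .$$

Then $w^TNy_k=0$, so $w^TH_kw\ge0$ by (5). On the other hand, $H_jy_j=0$ gives

$$w^TH_jw=\nu_{jk}^2(\alpha_i-\alpha_j)b_{ii}<0 .$$

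Now $H_k-H_j=(\alpha_k-\alpha_j)(\omega_{jk}N-B)$ and $w^TNw=2\nu_{ij}\nu_{ik}\nu_{jk}>0$. Therefore

$$\omega_{jk}>\frac{w^TBw}{w^TNw}=\frac{\nu_{jk}^2b_{ii}+\nu_{ik}^2b_{jj}}{2\nu_{ij}\nu_{ik}\nu_{jk}}-\frac{b_{ij}}{\nu_{ij}} .$$

Taking $i=0$ proves the first statement. For $i\ge1$, the right-hand side is at least $g_{ij}+\omega_{ij}$ by the arithmetic–geometric mean inequality. $\square$

For $i<j<k$, the slope $\omega_{ik}$ is a weighted average of $\omega_{ij}$ and $\omega_{jk}$. Consequently,

$$0<\omega_{ij}<\omega_{ik}<\omega_{jk},\qquad \omega_{j+1}>2\omega_j . \tag{8}$$

To turn (8) into a bound on $m$, it remains to show that the last slopes cannot be too large and that the first ones cannot be too small.

## 4 Analysis and Main Results

### 4.1 The Case of a Bounded Ellipsoid

The matrix $(b_{ij})$ is positive semidefinite, and by (7) and (8) its off-diagonal entries are negative. This permits a comparison argument of the type introduced by Ostrowski [10]. The lemma itself does not require $\mathcal F$ to be bounded.

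**Lemma 4.1** *If $1\le k<m$ and $0<\lambda<2\omega_{m-k}$, then $B-\lambda N$ has at least $k+1$ positive eigenvalues.*

**Proof:** Let $i\ne j$ range over $m-k,\dots,m$. By (8), $\omega_{ij}\ge\omega_{m-k}$, and so

$$|y_i^T(B-\lambda N)y_j|=|\lambda-\omega_{ij}|\,\nu_{ij}<\omega_{ij}\nu_{ij}=-b_{ij}.$$

For $w=\sum_{i=m-k}^mc_iy_i$ it follows that

$$w^T(B-\lambda N)w\ \ge\ \sum_{i,j}b_{ij}|c_i||c_j|\ \ge\ 0 .$$

The first inequality is strict if at least two coefficients are nonzero, and the second is strict if exactly one is. Thus $B-\lambda N$ is positive definite on a subspace of dimension $k+1$. $\square$

Suppose that $\mathrm{Null}(L)=\{0\}$ and $m\ge2$, and take $B$ from part 2 of Lemma 2.3. Proposition 3.1 and Lemma 4.1 with $k=1$ give

$$\omega_1>\beta_-,\qquad 2\omega_{m-1}\le\beta_+ . \tag{9}$$

By (8), $\omega_{m-1}\ge2^{m-2}\omega_1$, so $\kappa>2^{m-1}$. In view of Lemmas 2.1 and 3.1, we have proved the first main result.

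**Theorem 4.1** *If $\mathrm{Null}(L)=\{0\}$, then problem (1) has at most $\max\{1,\lceil\log_2\kappa\rceil\}$ traps. The same bound holds for the traps on $S$, assuming only that $f_2>0$ on $S$.*

**Remark 4.1** The two-sided constraint $0<U_0\le\|Lx\|\le U$ of [2], with $\mathrm{Null}(L)=\{0\}$, is covered as well. An interior local minimizer of value $\alpha$ minimizes $f_1-\alpha f_2$ over $\mathbb R^n$, so it is global. A trap is therefore either a trap or a global minimizer on one of the two boundary surfaces. Hence the traps take at most $2+2\max\{1,\lceil\log_2\kappa\rceil\}$ values, where $\kappa$ is the larger of the ratios for the two surfaces.

### 4.2 The Case of a General Regularization Matrix

Theorem 4.1 says nothing when $L$ has a null space. It also overestimates the count when a single singular value is very large. Lemma 4.1 with $k>1$ deals with the first difficulty. For the second we need an inequality involving four traps.

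**Lemma 4.2** *Let $x_1,\dots,x_4$ be traps on $S$ with increasing values, and put $\gamma_i=g_{ij}g_{ik}/g_{jk}$ for $\{i,j,k\}=\{1,2,3\}$. Then $\gamma_3\le2\omega_{34}$. Moreover, $B-\lambda N$ has at least two negative eigenvalues for every $\lambda>4\omega_{34}$.*

**Proof:** Multiply $y_i$ by $(\nu_{jk}/(\nu_{ij}\nu_{ik}))^{1/2}$ for $i=1,2,3$. Relations (5) and (7) are preserved, and now $\nu_{12}=\nu_{13}=\nu_{23}=1$ and $b_{ii}=\gamma_i$.

Let $M$ be the $3\times3$ matrix with entries $M_{ij}=-y_i^TH_4y_j$. Put $a_i=\alpha_4-\alpha_i$ and $t_i=\theta_4-\theta_i=a_i\omega_{i4}$. Since $H_iy_i=0$, we may replace $H_4$ by $H_4-H_i$ in the $i$th row. This gives

$$M_{ii}=a_i\gamma_i,\qquad M_{ij}=t_i-a_i\omega_{ij}\quad(j\ne i).$$

The symmetry of $M$, (8) and the inequality $\omega_{34}>2\omega_{23}$ now yield

$$M_{12}\ge M_{13}\ge M_{23}\ge t_3/2>0,\qquad M_{ij}\le\min\{t_i,t_j\}\quad(i\ne j). \tag{10}$$

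A positive diagonal congruence transforms $M$ into the matrix with off-diagonal entries $1$ and diagonal entries $p_i=M_{ii}M_{jk}/(M_{ij}M_{ik})>0$. By (10),

$$p_1\ge\frac{\gamma_1}{2\omega_{14}},\qquad p_2\ge\frac{\gamma_2}{\omega_{24}},\qquad p_3\ge\frac{\gamma_3}{\omega_{34}}. \tag{11}$$

By (5), $M$ is negative semidefinite on a subspace of codimension one. Its diagonal is positive, so it has exactly one positive eigenvalue. Hence its $2\times2$ principal minors are nonpositive and its determinant is nonnegative:

$$p_ip_j\le1,\qquad p_1p_2p_3+2-p_1-p_2-p_3\ge0 .$$

Thus $p_i+p_j\le2-p_k(1-p_ip_j)\le2$ for every pair. From (11) and (8) we obtain $\gamma_3\le2\omega_{34}$ and

$$\gamma_1+\gamma_2+\gamma_3\le(2p_1+p_2+p_3)\,\omega_{34}\le4\omega_{34}.$$

Finally, let $w=\sum_{i=1}^3c_iy_i$ with $c_1+c_2+c_3=0$. Then $w^TNw=\|c\|^2$, while

$$w^TBw\le\Big(\sum_i|c_i|\sqrt{\gamma_i}\Big)^2\le4\omega_{34}\|c\|^2 .$$

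For $\lambda>4\omega_{34}$, the matrix $B-\lambda N$ is therefore negative definite on a two-dimensional subspace. $\square$

**Theorem 4.2** *If $\operatorname{rank}L\ge2$, then $\mu(L,U)\le\Phi(L,U)+4$.*

**Proof:** Consider $m$ traps of (2) with distinct values, and take $B$ from part 1 of Lemma 2.3. Fix $1\le k\le n-1$. We must show that $m\le4+k+\log_2(d_k/d_{n-1})$, and we may assume that $m-k\ge3$. Lemma 4.1 gives $d_k\ge2\omega_{m-k}$, and Lemma 4.2 gives $d_{n-1}\le4\omega_3$. By (8),

$$d_k\ge2\omega_{m-k}\ge2^{m-k-2}\omega_3\ge2^{m-k-4}d_{n-1}.\qquad\square$$

### 4.3 Traps with Separated Values

The *gap* of a trap $x_j$ is $\Delta_j=\alpha_j-\min f$. We call $x_1,\dots,x_m$ *separated* if $\Delta_{j+1}\ge2\Delta_j$ for all $j<m$. For separated traps, the slopes grow by repeated squaring.

**Theorem 4.3** *If $\mathrm{Null}(L)=\{0\}$ and $\kappa\le K$, where $K\ge2$, then a separated sequence of traps of (1) has at most $\log_2\log_2K+7$ members.*

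**Proof:** We may assume that $m\ge7$. Take $B$ from part 2 of Lemma 2.3. For $i<l$ we have $\alpha_l-\alpha_i\le\Delta_l\le2(\alpha_l-\alpha_{l-1})$. The multipliers increase, by (8), and therefore

$$g_{il}\ge\omega_{il}\ge\omega_{l-1}/2 .$$

Also $g_{12}<\omega_2$ by Proposition 3.1. For $3\le l<m$, Lemma 4.2 applied to $x_1,x_2,x_l,x_{l+1}$ gives

$$\omega_l\ge\frac{g_{1l}\,g_{2l}}{2g_{12}}\ge\frac{\omega_{l-1}^2}{8\omega_2}.$$

The numbers $r_l=\omega_l/(8\omega_2)$ thus satisfy $r_l\ge r_{l-1}^2$, and $r_6\ge2$ by (8). Using (9), we conclude that $\kappa>r_{m-1}\ge2^{2^{m-7}}$. $\square$

## 5 RTLS Problems with Many Traps

By Lemma 2.2, it is enough to construct traps on $S$ with an arbitrary quadratic numerator. We denote by $v_1,\dots,v_n$ orthonormal eigenvectors of $L^TL$ corresponding to $\sigma_1,\dots,\sigma_n$. The following lemma lets us work in a subspace when convenient.

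**Lemma 5.1** *Let $V$ be a subspace on which $L$ is injective, and let $q$ be quadratic. If $\varphi=q/(\|x\|^2+1)$ has $m$ traps on $S\cap V$, then $\mu(L,U)\ge m$.*

**Proof:** By Lemma 3.1, applied in $V$, the traps are strict and have distinct values. Apply Lemma A.1 on $S$ with $\psi(x)=\operatorname{dist}(x,V)^2/(\|x\|^2+1)$. For large $T$, the function $\varphi+T\psi$ has $m$ local minimizers on $S$ with distinct values, all larger than $\min_{S\cap V}\varphi$. They are traps, because $\psi$ vanishes on $V$. Now use Lemma 2.2. $\square$

Taking $V=\operatorname{span}\{v_n\}$ and $q(x)=v_n^Tx$ shows that $\mu(L,U)\ge1$ in all cases.

### 5.1 A Construction for Every Regularization Matrix

We place one trap at each of the scales $16^{-j}$ of a stereographic coordinate. Each direction with a small singular value is used to switch on the barrier around one of these traps, at the appropriate level of the objective.

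**Theorem 5.1** *If $\operatorname{rank}L\ge2$, then $\mu(L,U)\ge\max\{1,\lfloor(\Phi(L,U)-11)/17\rfloor\}$.*

**Proof:** Let $m\ge1$ satisfy $17m+11\le\Phi(L,U)$. Since $\Phi(L,U)\le n-1$, we have $m\le n-2$.

*Step 1: coordinates.* Put

$$\xi_i=\Big(\frac{1+\sigma_i^2/U^2}{d_{n-1}}\Big)^{1/2}v_i^Tx,\qquad \eta_i=\frac{d_{n-1}}{d_i}.$$

Then $S=\{\sum_i\eta_i\xi_i^2=1\}$, and $\|x\|^2+1=d_{n-1}\|\xi\|^2$ on $S$. We have $0\le\eta_i\le1$ for $i\le n-2$, $\eta_{n-1}=1$ and $\eta_n\ge1$. By (3), $\eta_k\le2^{k-17m-11}$ for $k\le m$. After reversing the order of the first $m$ coordinates, this implies

$$\eta_i\le2^{-17i-10},\qquad i=1,\dots,m. \tag{12}$$

Let $h=1+\sqrt{\eta_n}\,\xi_n$. On the relatively open set $S\cap\{h>0\}$ define

$$s=\xi_{n-1}/h,\qquad w_i=\xi_i/h\quad(i\le n-2),\qquad \rho=s^2+\sum_{i\le n-2}\eta_iw_i^2 .$$

The equation of $S$ becomes $h=2/(1+\rho)$. Hence $x\mapsto(s,w)$ is a homeomorphism onto $\mathbb R^{n-1}$, and

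$$G\equiv\frac{\|\xi\|^2}{h^2}=\|w\|^2+s^2+\frac{(1-\rho)^2}{4\eta_n}.$$

*Step 2: the numerator.* Let $r=1/16$. For $i\le m$ put $\ell_i(s)=8r^i(s-r^i)$ and $\bar w_i=-8r^{-i}$. For $i>m$ put $\bar w_i=0$. Define

$$u=s^2+\sum_{i\le n-2}\eta_i(w_i-\bar w_i)^2,\qquad \Psi=-u^2+\sum_{i\le m}\big(r^{3i}w_i-\ell_i(s)\big)^2+\sum_{i>m}w_i^2 .$$

The function $u$ is linear in $(1,s,w,\rho)$, so $\Psi$ is a quadratic form in these quantities. Moreover $h$, $hs$, $hw_i$ and $h\rho=2-h$ are affine in $x$. Thus $h^2\Psi$ is the restriction of a quadratic function $q(x)$, and

$$\frac{q(x)}{\|x\|^2+1}=\frac{\Psi}{d_{n-1}G}.$$

It suffices to find $m$ traps of $\Psi/G$. Fix $j\le m$, write $t=r^j$, and let

$$P=\sum_{i\le m}\big(r^{3i}w_i-\ell_i(s)\big)^2+\sum_{i>m}w_i^2+t^6\|w\|^2 .$$

Then

$$\Psi+t^6G=P-u^2+t^6(G-\|w\|^2)\ \ge\ P-u^2. \tag{13}$$

*Step 3: an estimate.* We claim that

$$|s|\le\tfrac32t\ \text{ and }\ P\le7t^4\quad\Longrightarrow\quad u<s^2+\tfrac14t^2 . \tag{14}$$

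For $i\le j$ we have $r^{3i}(w_i-\bar w_i)=(r^{3i}w_i-\ell_i(s))+8r^is$, and hence

$$r^{2i}|w_i-\bar w_i|\le3t^2r^{-i}+12t\le15t.$$

For $j<i\le m$ we have $|w_i|\le3/t$, and hence $r^{2i}|w_i-\bar w_i|\le3t+8t\le15t$. By (12), $\sum_{i\le m}\eta_ir^{-4i}\le2^{-10}$. The indices $i>m$ contribute at most $7t^4\le7t^2/256$ to $u$. Therefore

$$u-s^2\le\Big(\frac{225}{1024}+\frac7{256}\Big)t^2<\frac{t^2}4 .$$

*Step 4: a local minimizer at scale $t$.* Define

$$R_j=\{(s,w):|s-t|\le t/2,\ u\le5t^2/2\},\qquad C_j=R_j\cap\{\Psi/G\le-t^6\}.$$

By (13), $P\le25t^4/4$ on $C_j$. In particular $w$ is bounded there, so $C_j$ is compact.

Both inequalities defining $R_j$ are strict on $C_j$. For the second this follows from (14). If $|s-t|=t/2$, then

$$P\ge(t^3w_j-\ell_j(s))^2+(t^3w_j)^2\ge\tfrac12\ell_j(s)^2=8t^4,$$

which is impossible on $C_j$.

To see that $C_j$ is nonempty, take $s=t$, $w_i=r^{-3i}\ell_i(t)$ for $i<j$, and $w_i=0$ otherwise. Then $|w_i|\le8r^{-i}$ for $i<j$, $\ell_j(t)=0$, and $|\ell_i(t)|\le8r^it$ for $j<i\le m$. Consequently

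$$P\le64t^4\sum_{i\le m,\ i\ne j}r^{2|i-j|}\le\tfrac{128}{255}t^4 .$$

By (14), this point lies in $R_j$. By (12), it has $\rho\le1$, so that $G-\|w\|^2\le1$. Since $u\ge t^2$, the identity in (13) gives

$$\Psi+t^6G\le\big(\tfrac{128}{255}-1+\tfrac1{256}\big)t^4<0 .$$

Thus the point lies in $C_j$. A minimizer of $\Psi/G$ over $C_j$ also minimizes it over $R_j$, and lies in the interior of $R_j$. It is therefore a local minimizer on $S$.

*Step 5: the minimizers are distinct traps.* On $R_j$ we have $\Psi\ge-25t^4/4$ and $G\ge t^2/4$, so $\Psi/G\ge-25t^2>-1/2$. At $(s,w)=(1,0)$ we have $G=1$ and $\Psi\le-1+64/255<-1/2$. Hence none of the $m$ local minimizers is global.

Their coordinates $s$ lie in disjoint intervals, and $s$ is determined by $Lx$. They are therefore distinct modulo $\mathrm{Null}(L)$, and Lemma 2.2 completes the proof. $\square$

**Remark 5.1** Take $d_1=\dots=d_{n-2}=\kappa d_n$ and $d_{n-1}=d_n$, with $\kappa>1$ and $n\ge2+\log_2\kappa$. Then $\Phi=1+\log_2\kappa$. The order of growth in Theorem 4.1 is thus optimal, even for RTLS with only two distinct singular values. We have not determined the best coefficient of $\log_2\kappa$, which lies between $1/17$ and $1$.

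### 5.2 Adding One Trap at a Time

A different construction gives the exact threshold for two traps and shows that Theorem 4.3 is sharp up to an additive constant. In the next lemma, gaps are measured from the minimum over the sphere, and *strictly separated* means $\Delta_{j+1}>2\Delta_j$.

**Lemma 5.2** *Let $D=\operatorname{diag}(d,D')$ be a positive diagonal matrix of order $k+1$, and let $d'$ be the largest entry of $D'$. Suppose that $0<\tau<1$ and $d>(1+1/\tau)d'$, and put $\delta=d\tau^2/(1-\tau^2)$. If $\tilde q(u)/(u^T(D'+\delta I)u)$ has $m$ strictly separated traps on the unit sphere of $\mathbb R^k$ for some quadratic $\tilde q$, then $q(z)/(z^TDz)$ has $m+1$ strictly separated traps on the unit sphere of $\mathbb R^{k+1}$ for some quadratic $q$.*

**Proof:** Write $z=(z_1,z')$, and define on the unit sphere

$$\varphi(z)=\frac{(1-\tau^2)\,\tilde q\big(z'/\sqrt{1-\tau^2}\big)}{z^TDz},\qquad \psi(z)=\frac{(z_1+\tau)^2}{z^TDz}.$$

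The zeros of $\psi$ are the points $z=(-\tau,\sqrt{1-\tau^2}\,u)$ with $\|u\|=1$. At these points $z^TDz=(1-\tau^2)u^T(D'+\delta I)u$, so $\varphi$ equals the given ratio. The traps of that ratio are strict by Lemma 3.1.

Near $z=(1,0)$ we have $z_1=\sqrt{1-\|z'\|^2}$ and $z^TDz\le d-(d-d')\|z'\|^2$. Hence

$$\psi(z)\ge\frac{(1+\tau)^2}{d}\left[1+\Big(\frac{\tau}{1+\tau}-\frac{d'}d\Big)\|z'\|^2+O(\|z'\|^4)\right].$$

The coefficient of $\|z'\|^2$ is positive by assumption. So $(1,0)$ is a strict local minimizer of $\psi$, with a positive value.

Apply Lemma A.1. As $T\to\infty$, the function $\varphi+T\psi$ has $m$ local minimizers whose gaps tend to the given gaps, and one more whose gap tends to infinity. $\square$

The construction starts at $k=1$. There the sphere consists of two points, and $\tilde q(u)=u$ gives one trap.

**Theorem 5.2** *Let $\operatorname{rank}L\ge2$. Then $\mu(L,U)=1$ if $d_1\le2d_n$, and $\mu(L,U)\ge2$ if $d_1>2d_n$.*

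**Proof:** If $d_1\le2d_n$, then $\mathrm{Null}(L)=\{0\}$ and $\kappa\le2$, so Theorem 4.1 applies.

Let $d_1>2d_n$. Choose a unit vector $v\perp v_n$ such that $Lv\ne0$ and

$$d\equiv1+U^2/\|Lv\|^2>2d_n.$$

If $\sigma_1>0$ we can take $v=v_1$. Otherwise we normalize $v_1+\varepsilon v_{n-1}$ for a small $\varepsilon>0$.

For $x\in V=\operatorname{span}\{v,v_n\}$, let $z=(\|Lv\|\,v^Tx,\ \sigma_nv_n^Tx)/U$. Since $Lv\perp Lv_n$, the set $S\cap V$ is the unit circle, and on it $\|x\|^2+1=dz_1^2+d_nz_2^2$. Lemma 5.2, with $k=m=1$ and $\tau$ close to $1$, gives two traps on this circle. Now apply Lemma 5.1. $\square$

Since $d_1/d_n$ is at most $(\sigma_n/\sigma_1)^2$ and tends to this value as $U\to\infty$, we have $\mu(L,U)=1$ for all $U$ exactly when $\sigma_n\le\sqrt2\,\sigma_1$.

**Theorem 5.3** *For every $K\ge2$ there is an RTLS problem with $L$ nonsingular and $\kappa\le K$ that has $\lfloor\log_2\log_2(4K)\rfloor$ separated traps.*

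**Proof:** Let $K_m=2^{2^m}/4$, so that $K_1=1$ and $K_{m+1}=4K_m^2$. We construct diagonal matrices $D_m$ of order $m$, with smallest entry $1$ and largest entry $K_m$, such that some ratio $q(z)/(z^TD_mz)$ has $m$ strictly separated traps on the unit sphere.

Start with $D_1=1$. Given $D_m$, apply Lemma 5.2 with

$$D'=D_m-\tfrac12I,\qquad d=2K_m^2,\qquad \tau=(4K_m^2+1)^{-1/2}.$$

Then $\delta=1/2$, and since $1/\tau>2K_m$,

$$d=\tfrac12(1/\tau+1)(1/\tau-1)>(1+1/\tau)(K_m-\tfrac12).$$

So $D_{m+1}=2\operatorname{diag}(d,D')$ has the required properties.

Now take $m=\lfloor\log_2\log_2(4K)\rfloor$, $U=1$, $L=(2D_m-I)^{-1/2}$ and $z=Lx$. On $S$ we have $\|x\|^2+1=2z^TD_mz$, so $\kappa=K_m\le K$. Lemma 2.2 gives an RTLS problem with the same traps and the same ratios of gaps. $\square$

## 6 Examples

We apply the bounds to the two differential operators used in the experiments of [2]. The upper bounds hold for all data. The lower bound concerns worst-case data, which need not resemble the data of those experiments.

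### 6.1 The First Derivative Operator

Let $L$ be the $(n-1)\times n$ first difference matrix, with $n\ge3$. Here $\sigma_k=2\sin\frac{(k-1)\pi}{2n}$, so that $d_1=\infty$ and

$$\frac{2(k-1)}n\le\sigma_k\le\frac{\pi(k-1)}n,\qquad 1\le\sigma_{n-1}\le2 .$$

Since $d_2/d_{n-1}\le(\sigma_{n-1}/\sigma_2)^2\le n^2$, Theorem 4.2 gives

$$\mu(L,U)\le2\log_2n+6\qquad\text{for every }U>0 .$$

For $n=100$, the larger size in the accuracy tests of [2], there are at most $19$ traps.

If $U\ge1$ and $k\ge2$, then

$$\frac{d_k}{d_{n-1}}\ge\frac1{2\sigma_k^2}\ge\frac{n^2}{2\pi^2(k-1)^2}.$$

As $k\ge2\log_2(k-1)$, we get $\Phi(L,U)\ge2\log_2n-5$. By (4), $\mu(L,U)=\Theta(\log n)$ uniformly in $U\ge1$. In contrast, $\mu(I,U)=1$ for every $n$ and $U$.

### 6.2 The Laplace Operator

The deblurring experiment of [2] uses a $32\times32$ image, so $n=1024$. Its regularization matrix is the convolution with the $3\times3$ mask whose center is $8$ and whose other entries are $-1$. With zero boundary conditions, this matrix is symmetric with eigenvalues

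$$9-\Big(1+2\cos\frac{i\pi}{33}\Big)\Big(1+2\cos\frac{j\pi}{33}\Big),\qquad 1\le i,j\le32 .$$

They lie between $0.054$ and $12$, so $\kappa<2^{16}$. By Theorem 4.1, the RTLS problem has at most $16$ traps, whatever the blur, the noise and the radius.

## Appendix

### A Known Results

**Theorem A.1 (Moré [9, Theorem 3.2])** *Let $q$ and $c$ be quadratic functions on $\mathbb R^n$, where $\nabla^2c\ne0$ and $c$ takes both signs. A point $x^*$ with $c(x^*)=0$ minimizes $q$ over $\{c=0\}$ if and only if there is $\theta\in\mathbb R$ such that*

$$\nabla q(x^*)+\theta\nabla c(x^*)=0,\qquad \nabla^2q+\theta\nabla^2c\succeq0.$$

*In that case $q+\theta c\ge q(x^*)$ on $\mathbb R^n$.*

The next lemma is the standard penalty argument (see, e.g., [5]). We prove it in the form used above.

**Lemma A.1** *Let $\varphi$ and $\psi\ge0$ be continuous on a closed set $X\subseteq\mathbb R^n$, and suppose that $Z=\{x\in X:\psi(x)=0\}$ is nonempty. The following hold as $T\to\infty$.*

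1. *If $p$ is a strict local minimizer of $\varphi$ on $Z$, then $\varphi+T\psi$ has, for all large $T$, a local minimizer on $X$ whose value tends to $\varphi(p)$.*
2. *If $p$ is a strict local minimizer of $\psi$ on $X$ and $\psi(p)>0$, then $\varphi+T\psi$ has, for all large $T$, a local minimizer on $X$ whose value tends to infinity.*
3. *If $X$ is compact, then $\min_X(\varphi+T\psi)\to\min_Z\varphi$.*

**Proof:** Choose a compact neighborhood $W$ of $p$ in $X$ such that $p$ is the only minimizer of $\varphi$ on $W\cap Z$ in case 1, and of $\psi$ on $W$ in case 2. Let $p_T$ minimize $\varphi+T\psi$ over $W$. Then

$$\varphi(p_T)+T\psi(p_T)\le\varphi(p)+T\psi(p).$$

Every limit point $p'$ of $p_T$ therefore satisfies $\psi(p')\le\psi(p)$, and in case 1 also $\varphi(p')\le\varphi(p)$. Hence $p_T\to p$, and $p_T$ is eventually a local minimizer on $X$. In case 1 its value lies between $\varphi(p_T)$ and $\varphi(p)$. In case 2 it is at least $\min_W\varphi+T\psi(p)$.

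For the third statement, use the same inequality with $W=X$ and with $p$ a minimizer of $\varphi$ on $Z$. All limit points of $p_T$ lie in $Z$, so the minimum values tend to $\varphi(p)$. $\square$

## References

[1] W. Ai, M. Zhang and J. Yuan. New results on the local-nonglobal minimizers of the generalized trust-region subproblem. arXiv:2409.01697, 2024.

[2] A. Beck, A. Ben-Tal and M. Teboulle. Finding a global optimal solution for a quadratically constrained fractional quadratic problem with applications to the regularized total least squares. *SIAM J. Matrix Anal. Appl.*, 28:425–445, 2006.

[3] A. Beck and M. Teboulle. A convex optimization approach for minimizing the ratio of indefinite quadratic functions over an ellipsoid. *Math. Program.*, 118:13–35, 2009.

[4] W. Dinkelbach. On nonlinear fractional programming. *Management Sci.*, 13:492–498, 1967.

[5] A. V. Fiacco and G. P. McCormick. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. Wiley, 1968.

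[6] W. Gander. Least squares with a quadratic constraint. *Numer. Math.*, 36:291–307, 1981.

[7] J. Lampe and H. Voss. Global convergence of RTLSQEP: a solver of regularized total least squares problems via quadratic eigenproblems. *Math. Model. Anal.*, 13:55–66, 2008.

[8] J. M. Martínez. Local minimizers of quadratic functions on Euclidean balls and spheres. *SIAM J. Optim.*, 4:159–176, 1994.

[9] J. J. Moré. Generalizations of the trust region problem. *Optim. Methods Softw.*, 2:189–209, 1993.

[10] A. Ostrowski. Über die Determinanten mit überwiegender Hauptdiagonale. *Comment. Math. Helv.*, 10:69–96, 1937.

[11] D. M. Sima, S. Van Huffel and G. H. Golub. Regularized total least squares based on quadratic eigenvalue problem solvers. *BIT*, 44:793–812, 2004.

[12] M. Song, H. Liu and Y. Xia. On local minimizers of quadratically constrained nonconvex homogeneous quadratic optimization with at most two constraints. arXiv:2107.05816, 2021.

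[13] J. Wang, M. Song and Y. Xia. On local minimizers of generalized trust-region subproblem. arXiv:2108.13729, 2021.
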